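# Trees against linear classifiers: Size bounds for exact and approximate multiclass prediction with hyperplane splitting rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a tree of binary linear classifiers must be in order to replace a $k$-class linear classifier on $\mathbb{R}^d$. Such trees are a standard tool for prediction with many classes. They are known to need quadratically many leaves in the worst case, but the true growth rate has remained unknown.

For exact representation in fixed dimension, we prove that the worst-case number of leaves is $k^{\lceil d/2\rceil}$, up to logarithmic factors. For approximation with constant error under an arbitrary distribution, we prove that it is $k^{\Theta(\log k)}$ whenever $d\ge(\log k)^2$. In smaller dimensions the exponent is $\Omega(\sqrt d)$. Below these sizes, a tree can be wrong on all but a $k^{-\Omega(1)}$ fraction of the inputs. Neither lower bound restricts the depth or the coefficients of the tree.

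Finally, we apply the approximation bound to forests with candidate lists and to nearest-neighbour search, and we show that its exponent becomes linear in $d$ for shallow trees.

## 1 Introduction

A *linear classifier* $f:\mathbb{R}^d\to\{1,\dots,k\}$ scores its input with $k$ affine functions and returns the class with the highest score. A *hyperplane tree* $\tau:\mathbb{R}^d\to\{1,\dots,k\}$ instead passes the input down a binary tree. Each branch node holds one affine function, its *splitting rule*, whose sign selects a child, and each leaf holds a class. Since only one path is evaluated, trees are attractive when $k$ is large [1, 3, 6].

A tree with one leaf per class is strictly less expressive than a linear classifier [5]. With enough leaves, however, a tree can represent any linear classifier. Our problem is to find how many are enough. Writing $|\tau|$ for the number of leaves, define

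$$
E(k,d)=\max_f\ \min\{\,|\tau| : \tau=f\text{ almost everywhere}\,\}, \tag{1}
$$

$$
A_\varepsilon(k,d)=\max_{f,\mu}\ \min\Big\{\,|\tau| : \Pr_{x\sim\mu}[\tau(x)\neq f(x)]\le\varepsilon\,\Big\}. \tag{2}
$$

Here $f$ ranges over $k$-class linear classifiers and $\mu$ over probability distributions on $\mathbb{R}^d$. The second quantity is the leaf budget that a tree learner needs on linearly separable multiclass data, however many examples it receives.

Daumé et al. [6] observed that $E(k,d)$ can be at least quadratic in $k$, because every pair of classes may share a boundary. Counting boundaries cannot give more, and we know of no larger lower bound for these trees in any fixed dimension. Nor do we know of a superpolynomial lower bound on (2) for constant error, in any dimension. Our main results are the following, with logarithms to base two.

**Theorem 1.1 (Exact representation).** *Let $d\ge3$, $r=\lceil d/2\rceil$ and $k\ge r$. There is a constant $C_d$, depending only on $d$, such that*

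$$
\frac{\binom kr}{(r\log k)^{r-2}}\ \le\ E(k,d)\ \le\ C_d\,k^{r}\log k .
$$

*The lower bound holds for a nearest-neighbour classifier with $k$ prototypes.*

**Theorem 1.2 (Approximation).**

*(a) For all $k\ge 2$, $d\ge1$ and $0<\varepsilon<1$, we have $A_\varepsilon(k,d)\le k^{\log(k/\varepsilon)}$.*

*(b) Let $\ell\ge2$ be an even integer with $(\ell+1)(\ell+4)/2\le d$ and $\ell\le(\log k)/24$. There are a $k$-class linear classifier $f$ and a distribution $\mu$ on $\mathbb{R}^d$ such that every hyperplane tree $\tau$ with at most $k^{\ell/8}$ leaves satisfies*

$$
\Pr_{x\sim\mu}[\tau(x)=f(x)]\le 2k^{-1/16}.
$$

*In particular, for each fixed $\varepsilon\in(0,1)$, we have $A_\varepsilon(k,d)=k^{\Theta(\log k)}$ as $k\to\infty$ with $d\ge(\log k)^2$.*

Thus no polynomial leaf budget lets trees match linear classifiers, even weakly and even in polylogarithmic dimension. The upper bounds follow quickly from known facts about random permutations. The lower bounds are the contribution of this paper.

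Section 2 reviews earlier work and Section 3 gives the definitions. The proofs then come in two parts:

1. Section 4 proves Theorem 1.1. Every flat on which several classes tie for the top score can be recovered from one node of the tree and a few of its ancestors. Only logarithmically many ancestors need to be considered, however deep the tree is.
2. Section 5 proves Theorem 1.2. We hide the label behind noise whose direction depends on a random key. A rule that cancels the noise gives away part of the key, so an accurate tree needs leaves for very many keys.

Section 6 gives applications, Section 7 treats shallow trees, and Section 8 states what remains open.

## 2 Related studies and the limits of face counting

### Related studies

Daniely, Sabato and Shalev-Shwartz [5] compared the approximation errors of several multiclass methods. They showed that linear classifiers essentially contain trees with one leaf per class, and that the inclusion is strict. Daumé et al. [6] gave the quadratic bound above, and proposed a tree that only selects a short list of classes to be scored. Our results allow each class to label any number of leaves, and Section 6 covers short lists.

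In computational geometry, a Voronoi diagram of $k$ points can have $\Theta(k^{\lceil d/2\rceil})$ faces [11, 14]. Clarkson [4] gave a search tree with logarithmic query time whose size has nearly this exponent. Kaplan, Ramos and Sharir [10] bounded the overlay of the diagrams obtained by inserting hyperplanes in random order. We use their theorem for the upper bound in Theorem 1.1.

For lower bounds, Yao and Rivest [15] bounded the *depth* of linear decision trees by charging faces to sets of tests on a path. Björner, Lovász and Yao [2] used volume and topology. Grigoriev, Karpinski and Yao [9] proved an exponential size bound for finding the maximum of $k$ real numbers. These works concern trees that branch three ways and must be correct on every input, including ties.

### The limits of face counting

For the two-way trees used in machine learning, many faces need not mean many leaves. A polytope with $k$ facets can have $\Theta(k^{\lfloor d/2\rfloor})$ vertices, yet a chain of $k$ rules decides membership in it. Bounding the mass of a convex region with a single label does not help either, since the $k$ cells of $f$ are convex and already cover the space.

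We therefore combine the charging idea of [15] with the device of descending into the smaller subtree. This device underlies the rank of Ehrenfeucht and Haussler [7] and the game of Pudlák and Impagliazzo [12]. In Section 5 we also square a linear constraint to turn its solution set into a face of a polytope, a lifting that Erickson [8] used for halfspace emptiness queries.

## 3 Background

We write $[n]=\{1,\dots,n\}$.

### 3.1 Linear classifiers and hyperplane trees

**Definition 3.1 (Linear classifier).** Given affine *scores* $s_1,\dots,s_k:\mathbb{R}^d\to\mathbb{R}$, the value $f(x)$ is the smallest $c$ that maximizes $s_c(x)$. The nearest-neighbour classifier with prototypes $p_1,\dots,p_k$ is the case $s_c(x)=2\langle p_c,x\rangle-\|p_c\|^2$.

**Definition 3.2 (Hyperplane tree).** Each branch node holds an affine function $\alpha$. An input $x$ moves left if $\alpha(x)\ge0$ and right otherwise.

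- The *size* of the tree is its number of leaves.
- The *region* of a node is the open polyhedron obtained by making all inequalities on the path to that node strict.
- The tree *represents* $f$ if it agrees with $f$ outside a Lebesgue null set.
- Its *accuracy* under $\mu$ is the probability that it agrees with $f$ at $x\sim\mu$.

### 3.2 Light edges

At each branch node, call the edge to the child with fewer leaves *light*, choosing the left edge in case of equality. The other edge is *heavy*.

**Lemma 3.3.** *In a tree of size $S$, every path from the root has at most $\log S$ light edges.*

*Proof.* Along a light edge, the number of leaves below the current node drops by a factor of at least two. ∎

### 3.3 Permutations and champion trees

Say that class $c$ *beats* class $c'$ at $x$ if $s_c(x)>s_{c'}(x)$, or if the scores are equal and $c<c'$. For each $x$ this is a total order, and one splitting rule decides each comparison.

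**Definition 3.4 (Champion tree).** Let $\pi$ be a permutation of $[k]$. The champion tree of $\pi$ starts with $\pi(1)$ as champion. For $t=2,\dots,k$, it tests whether $\pi(t)$ beats the champion, and replaces the champion if so. It outputs the last champion.

This tree computes $f$ everywhere. Its leaves correspond to the sets of times at which the champion changes.

## 4 The number of leaves needed for exact representation

### 4.1 An upper bound from a random permutation

We use the following published result.

**Theorem 4.1 (Kaplan, Ramos and Sharir [10]).** *Insert $k$ hyperplanes in general position in $\mathbb{R}^{d+1}$ in uniformly random order. After each insertion, project the lower envelope of the inserted hyperplanes to $\mathbb{R}^d$. For fixed $d$, the overlay of the resulting $k$ subdivisions has expected complexity $O(k^{\lceil d/2\rceil}\log k)$.*

*Proof of the upper bound in Theorem 1.1.* Discard any score identical to one of smaller index. In the champion tree of $\pi$, delete the nodes with empty region and contract the nodes left with one child. The resulting tree is correct wherever the scores are distinct, so it represents $f$.

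It has one leaf for each sequence of champions that occurs on a nonempty open set. These sequences correspond to the full-dimensional cells of the overlay in Theorem 4.1, applied to the graphs of $-s_1,\dots,-s_k$.

Each such sequence, for each permutation, occurs at a point where all scores are distinct. A sufficiently small perturbation of the scores therefore preserves all of these sequences, and we may assume general position when counting them. Some permutation gives at most the expected number. ∎

### 4.2 Recovering ties from light edges

**Definition 4.2 (Tie flat).** A set $I\subseteq[k]$ is a *tie set* if, at some point, the classes of maximum score are exactly those in $I$. Its *tie flat* is

$$
F_I=\{x: s_c(x)=s_{c'}(x)\text{ for all }c,c'\in I\}.
$$

The points whose maximizers are exactly $I$ form a nonempty, relatively open subset of $F_I$.

**Theorem 4.3 (Counting tie flats).** *If a tree of size $S\ge2$ represents $f$, then for each $j\ge1$ the classifier $f$ has at most $S(\log S)^{j-1}$ distinct tie flats of codimension $j$.*

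*Proof.* Constant rules can be removed, so assume that every rule vanishes on a hyperplane. Let $F_I$ have codimension $j$. Choose $p\in F_I$ whose maximizers are exactly $I$, avoiding every splitting hyperplane that does not contain $F_I$.

We walk down from the root, keeping the current region $R$ nonempty and $p$ in its closure. At a node with hyperplane $H$ there are three cases.

1. If $p\notin H$, move to the side containing $p$.
2. If $p\in H$ and only one child has a nonempty region, move to that child. An open set that meets $H$ meets both of its sides, so $R$ does not change.
3. If $p\in H$ and both children have nonempty regions, take the light edge. The segment from $p$ to any point of a child's region lies in that region, except for $p$ itself. Hence $p$ is in the closure of both regions.

Suppose the walk ends at a leaf with region $R$ and class $c$. Since $R$ is open and the tree represents $f$,

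$$
s_c\ge s_{c'}\quad\text{on }\overline R,\quad\text{for all }c'. \tag{3}
$$

In particular, $c\in I$.

Let $F$ be the intersection of the hyperplanes met in case 3, with $F=\mathbb{R}^d$ if there are none. The choice of $p$ gives $F\supseteq F_I$. The region $R$ is defined by the inequalities of cases 1 and 3 alone, and those of case 1 are strict at $p$. Hence $\overline R$ contains a neighbourhood of $p$ in $F$.

For $c'\in I$, the affine function $s_c-s_{c'}$ vanishes at $p$ and, by (3), is nonnegative on this neighbourhood. It therefore vanishes on all of $F$. Thus $F=F_I$.

Some $j$ of the hyperplanes of case 3 already have intersection $F_I$. The lowest of their nodes is one of fewer than $S$ branch nodes. The other $j-1$ are nodes at which the path to it takes a light edge. By Lemma 3.3 there are at most $S(\log S)^{j-1}$ such selections, and each determines at most one flat. ∎

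### 4.3 A nearest-neighbour classifier with many ties

The following is the classical moment-curve construction (compare [11, 14]). We include the proof because we need the flats to be distinct.

**Lemma 4.4.** *Let $d\ge3$ and $r=\lceil d/2\rceil$. The nearest-neighbour classifier with prototypes $p_c=(c,c^2,\dots,c^d)$, $c\in[k]$, has at least $\binom kr$ distinct tie flats of codimension $r-1$.*

*Proof.* Put $\varphi(\theta)=\sum_{a=1}^d\theta^{2a}$, so that $\varphi(c)=\|p_c\|^2$. Its derivative of order $2r$ is positive everywhere.

Given an $r$-element set $I\subseteq[k]$, let $h$ be the polynomial of degree at most $2r-1\le d$ that matches $\varphi$ and $\varphi'$ on $I$. By the Hermite remainder formula, for each $\theta$ there is a $\zeta$ with

$$
\varphi(\theta)-h(\theta)=\frac{\varphi^{(2r)}(\zeta)}{(2r)!}\prod_{c\in I}(\theta-c)^2 .
$$

Choose $x$ so that $2\sum_a x_a\theta^a=h(\theta)-h(0)$ identically. Then $s_c(x)=h(c)-\varphi(c)-h(0)$, which is maximal exactly on $I$. So $I$ is a tie set.

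Any $d+1$ or fewer prototypes are affinely independent. The normal space of $F_I$ is spanned by the differences of the prototypes in $I$, so it has dimension $r-1\ge1$.

Suppose that $F_I=F_{I'}$ for distinct $r$-element sets. If they share a class, then every class of $I'$ is a maximizer at the point $x$ above, a contradiction. If they are disjoint, their $2r\le d+1$ prototypes are affinely independent. The two normal spaces then meet only in zero, again a contradiction. ∎

*Proof of the lower bound in Theorem 1.1.* Theorem 4.3 and Lemma 4.4 give $S(\log S)^{r-2}\ge\binom kr$. If $S\le k^r$, substitute $\log S\le r\log k$. If $S>k^r$, the bound is immediate. ∎

## 5 The number of leaves needed for approximation

### 5.1 Truncating the champion tree

*Proof of Theorem 1.2(a).* Let $R=\lceil\log(k/\varepsilon)\rceil-1$. Stop the champion tree as soon as the champion has changed $R$ times, and output the current champion. This tree has at most $\sum_{i\le R}\binom{k-1}{i}\le k^R$ leaves.

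Fix $x$ and take $\pi$ uniformly at random. In the untruncated tree, the champion changes at time $t$ with probability $1/t$, and these events are independent [13]. The total number $N$ of changes therefore satisfies

$$
\mathbb{E}\,2^N=\prod_{t=2}^k\Big(1+\frac1t\Big)=\frac{k+1}2\le k .
$$

An error at $x$ requires $N\ge R+1$. By Markov's inequality, this has probability at most $k/2^{R+1}\le\varepsilon$. Averaging over $x\sim\mu$ shows that some permutation has error at most $\varepsilon$. ∎

### 5.2 The hard classifier and distribution

The walk of Theorem 4.3 may end in a region of negligible probability, so the lower bound for approximation needs a different construction. Fix positive integers $\ell,m,q$ and a real number $\eta\in(0,1)$, and put $\delta=\eta/(2\ell m)$.

**Definition 5.1 (Quadratic maximization).** The classes are the pairs $(u,v)\in[q]^\ell\times[\ell mq]$. An input is the coefficient vector of a polynomial $P(u,v)$ of degree at most two with no constant term. The score of class $(u,v)$ is $P(u,v)$.

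The scores are linear in the input. This is therefore a linear classifier with $\ell mq^{\ell+1}$ classes in dimension $(\ell+1)(\ell+4)/2$.

**Definition 5.2 (Keyed distribution).** Draw, independently and uniformly, a *key* $g\in[m]^\ell$, a number $\xi\in(-\frac12,\frac12)$, and numbers $\lambda_1,\dots,\lambda_\ell\in(\frac12,q+\frac12)$. The input is

$$
P(u,v)=-\big(v-\langle g,u\rangle\big)^2+\xi\big(v-\langle g,u\rangle\big)+\sum_{t=1}^{\ell}\delta^t\big(2\lambda_tu_t-u_t^2\big). \tag{4}
$$

**Lemma 5.3.** *Almost surely, the label of (4) is $(u^*,\langle g,u^*\rangle)$, where $u_t^*$ is the integer nearest to $\lambda_t$.*

*Proof.* The number $v-\langle g,u\rangle$ is an integer and $|\xi|<\frac12$. So the first two terms of (4) sum to zero when $v=\langle g,u\rangle$, and to a negative number otherwise. The last sum is almost surely maximized only at $u^*$. The pair $(u^*,\langle g,u^*\rangle)$ is a class, and it maximizes both parts. ∎

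The coordinates $u_1^*,\dots,u_\ell^*$ are independent and uniform on $[q]$. A tree must therefore learn something about nearly every $\lambda_t$.

### 5.3 Exposure of the key

The next definition and two lemmas do not depend on the form of (4). We will use them again in Section 7.

**Definition 5.4 (Exposure scheme).** An exposure scheme for a tree assigns a set $\mathrm{Ex}(\nu,g)\subseteq[\ell]$ to every branch node $\nu$ and key $g\in[m]^\ell$. We require that for every $\nu$ and $t$ there is a function $\psi_{\nu,t}$ such that

$$
t\in\mathrm{Ex}(\nu,g)\ \Longrightarrow\ g_t=\psi_{\nu,t}(g_{t+1},\dots,g_\ell).
$$

We say that $\nu$ *exposes* the indices in $\mathrm{Ex}(\nu,g)$.

**Lemma 5.5 (Few indices are exposed).** *Take a tree of size $S$ with an exposure scheme. For each leaf, mark at most $D$ of its ancestors, independently of $g$. Let $g$ be uniform and $1\le j\le\ell$. The probability that the marked ancestors of some leaf together expose at least $j$ indices is at most*

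$$
S\binom\ell j\Big(\frac Dm\Big)^j .
$$

*Proof.* Choose a leaf, indices $t_1<\dots<t_j$, and a marked ancestor $\nu_i$ for each $t_i$, allowing repeated nodes. There are at most $S\binom\ell jD^j$ choices.

Fix one, and reveal $g_\ell,g_{\ell-1},\dots,g_1$ in this order. For $\nu_i$ to expose $t_i$, the coordinate $g_{t_i}$ must take a value determined by the coordinates already revealed. All $j$ of these conditions hold with probability at most $m^{-j}$. A union bound finishes the proof. ∎

**Lemma 5.6 (Noise hides small terms).** *Let $Y=Y_0+wU$, where $w$ is a constant and $U$ is independent of $Y_0$ and uniform on an interval of length at least one. Suppose that $|Y-\widetilde Y|\le\beta|w|$ always. Then the tests $Y\ge0$ and $\widetilde Y\ge0$ disagree with probability at most $2\beta$.*

*Proof.* If $w=0$, the tests coincide. Otherwise, disagreement implies $|Y|\le\beta|w|$. Given $Y_0$, this confines $U$ to an interval of length $2\beta$. ∎

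### 5.4 Splitting rules under the keyed distribution

Consider a node $\nu$ with rule $\alpha$. Let $a_0$ be the weight that $\alpha$ puts on the coefficient of the monomial $v$. Let $a_t$ be its weight on the coefficient of $u_t$. Substituting (4) gives

$$
\alpha(P)=B(g)+\Big(a_0-\sum_{t=1}^\ell a_tg_t\Big)\xi+\sum_{t=1}^\ell2\delta^ta_t\lambda_t, \tag{5}
$$

where $B(g)$ does not depend on $\xi$ or $\lambda$. Define

$$
w_0=\Big|a_0-\sum_{t=1}^\ell a_tg_t\Big|,\qquad w_t=\delta^t|a_t|\quad(t\in[\ell]),\qquad W=\max_{0\le t\le\ell}w_t,
$$

and set

$$
\mathrm{Ex}(\nu,g)=\{t\in[\ell]:w_t>\eta W\}. \tag{6}
$$

The *truncated rule* at $\nu$ is obtained from (5) by deleting each term $2\delta^ta_t\lambda_t$ with $t\notin\mathrm{Ex}(\nu,g)$. For fixed $g$, it depends only on $\xi$ and on the $\lambda_t$ with exposed indices.

**Lemma 5.7.** *The sets (6) form an exposure scheme. Moreover, for every fixed key and node, the rule and its truncation select different children with probability at most $6\ell q\eta$.*

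*Proof.* Suppose $t$ is exposed. Then $a_t\ne0$ and $W<\delta^t|a_t|/\eta$. It follows that $w_0<\delta|a_t|/\eta$, and that $|a_s|<\delta|a_t|/\eta$ for $1\le s<t$. Hence

$$
\begin{aligned}
\Big|a_0-\sum_{s\ge t}a_sg_s\Big|
&\le w_0+m\sum_{1\le s<t}|a_s| &&\text{triangle inequality}\\
&<\ell m\,\delta|a_t|/\eta &&\text{the preceding bounds}\\
&=|a_t|/2 &&\text{definition of }\delta .
\end{aligned}
$$

So $g_t$ is the unique integer at distance less than $\frac12$ from $(a_0-\sum_{s>t}a_sg_s)/a_t$. This number depends only on $\nu$, $t$ and $g_{t+1},\dots,g_\ell$, as Definition 5.4 requires.

For the second claim, the deleted terms have total absolute value at most $\ell(2q+1)\eta W\le3\ell q\eta W$. One of the independent variables $\xi,\lambda_1,\dots,\lambda_\ell$ has a coefficient of absolute value at least $W$ in (5). Apply Lemma 5.6 to that variable with $\beta=3\ell q\eta$. ∎

### 5.5 Reconstructing a path from its light edges

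The heavy edges of a long path may expose every index, so Lemma 5.5 is of no use for whole paths. We apply it to the light edges only, and show that the indices they expose determine the entire path.

**Theorem 5.8 (Accuracy bound).** *Under the keyed distribution, for every integer $j$ with $0\le j<\ell$, a tree of size $S$ has accuracy at most*

$$
\binom\ell j q^{\,j-\ell}+S\binom{\ell}{j+1}\Big(\frac{\log S}m\Big)^{j+1}+6\ell q\eta S. \tag{7}
$$

*Proof.* For each leaf, mark the ancestors at which its path takes the light edge. Call a key *good* if, for every leaf, the marked ancestors together expose at most $j$ indices. By Lemmas 3.3, 5.5 and 5.7, the probability that the key is not good is at most the second term of (7).

Fix a good key $g$. For each $J\subseteq[\ell]$ of size $j$, define the *$J$-walk* from the root as follows.

- At a node $\nu$ with $\mathrm{Ex}(\nu,g)\subseteq J$, follow the truncated rule.
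- At any other node, take the heavy edge.

The leaf reached depends only on $\xi$ and $(\lambda_t)_{t\in J}$. The coordinates $u_t^*$ with $t\notin J$ are independent of these variables. By Lemma 5.3, the $J$-walk therefore finds the correct label with probability at most $q^{j-\ell}$. The probability that some $J$-walk finds it is at most the first term of (7).

By Lemma 5.7 and a union bound, all rules agree with their truncations except with probability at most the third term of (7). Consider an input on which they all agree. Since $g$ is good, some $J$ of size $j$ contains every index exposed by the marked ancestors of the input's leaf.

We claim that this $J$-walk follows the path of the input. Suppose both are at $\nu$. If $\mathrm{Ex}(\nu,g)\subseteq J$, the walk follows the truncated rule, which agrees with the rule. Otherwise $\nu$ is not marked for the input's leaf, so both take the heavy edge. The claim follows by induction.

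Hence, outside the two exceptional events, the tree is correct only if some $J$-walk is correct. Adding the three probabilities gives (7). ∎

*Proof of Theorem 1.2(b).* The hypotheses give $k\ge2^{48}$ and $\ell\le2^\ell\le k^{1/24}$. Take

$$
q=\lfloor k^{1/(4\ell)}\rfloor,\qquad m=\lfloor\sqrt k\rfloor,\qquad \eta=k^{-\ell},\qquad j=\ell/2 .
$$

Then $q\ge\frac12k^{1/(4\ell)}$ and $m\ge\frac12\sqrt k$. The number of classes is $\ell mq^{\ell+1}\le k^{1/24+1/2+3/8}\le k$. To reach exactly $k$ classes and dimension $d$, add classes that never win and coordinates that are always zero.

Let $S\le k^{\ell/8}=k^{j/4}$. Then $\log S\le(\log k)^2/192$, and so

$$
\frac{4\log S}{m}\le\frac{(\log k)^2}{24\sqrt k}\le k^{-1/4}.
$$

Bounding each binomial coefficient by $2^\ell=4^j$, the three terms of (7) satisfy

$$
\begin{aligned}
\binom\ell jq^{-j}&\le2^{3\ell/2}k^{-1/8}\le k^{-1/16},\\
S\binom\ell{j+1}\Big(\frac{\log S}m\Big)^{j+1}&\le k^{j/4}\Big(\frac{4\log S}m\Big)^{j+1}\le k^{-1/4},\\
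6\ell q\eta S&\le6k^{1/24+1/8-7\ell/8}\le k^{-1}.
\end{aligned}
$$

Their sum is at most $2k^{-1/16}$.

If $d\ge(\log k)^2$ and $k$ is large, then $\ell=2\lfloor(\log k)/48\rfloor$ is admissible and $2k^{-1/16}<1-\varepsilon$. Together with part (a), this gives $A_\varepsilon(k,d)=k^{\Theta(\log k)}$. ∎

## 6 Applications of the approximation bound

### 6.1 Candidate lists and forests

A common remedy for an inaccurate tree is to store a list of classes at each leaf and score only those classes [6]. One can also descend several trees, along one path each, and merge their lists.

**Corollary 6.1.** *Let $f$, $\mu$ and $\ell$ be as in Theorem 1.2(b). Take $M$ hyperplane trees, each with at most $k^{\ell/8}$ leaves and at most $L$ classes per leaf. For $x\sim\mu$, the union of the $M$ lists reached by $x$ contains $f(x)$ with probability at most $2MLk^{-1/16}$.*

*Proof.* Pad each list to length $L$. Keeping only the $i$-th entry of every list turns one of the trees into an ordinary hyperplane tree. Apply Theorem 1.2(b) to each of these $ML$ trees and add the bounds. ∎

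For $d\ge(\log k)^2$, a forest of polynomial size thus needs $ML=\Omega(k^{1/16})$ to achieve constant recall on every distribution.

### 6.2 Nearest-neighbour search

**Corollary 6.2.** *Theorem 1.2(b) and Corollary 6.1 also hold for a nearest-neighbour classifier with $k$ prototypes in $\mathbb{R}^{d+1}$.*

*Proof.* We use the standard lifting. Write $s_c(x)=\langle y_c,x\rangle+b_c$. For a sufficiently large constant $K$, put $p_c=\big(y_c,\sqrt{K-\|y_c\|^2-2b_c}\big)$. Then

$$
\|(x,0)-p_c\|^2=\|x\|^2+K-2s_c(x),
$$

so the nearest-neighbour label of $(x,0)$ is $f(x)$. A hyperplane tree on $\mathbb{R}^{d+1}$ restricts to one of the same size on $\mathbb{R}^d\times\{0\}$. ∎

This holds even when the trees are built with full knowledge of the prototypes and the query distribution.

## 7 Extension to shallow trees

Fast prediction requires small depth as well as small size. For shallow trees we can mark every ancestor in Lemma 5.5. A simpler classifier then suffices, and the exponent becomes linear in $d$.

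**Theorem 7.1 (Approximation by shallow trees).** *Let $\ell=\lfloor d/2\rfloor\ge1$, $k\ge\ell$ and $m=\lfloor k/\ell\rfloor$. There are a $k$-class linear classifier and a distribution on $\mathbb{R}^d$ such that, for every $j\in[\ell]$, every tree of depth $D$ and size $S\le k^\ell$ has accuracy at most*

$$
\frac j\ell+S\binom\ell j\Big(\frac Dm\Big)^j+\frac1k. \tag{8}
$$

*Proof.* Use coordinates $(x_t,z_t)$ for $t\in[\ell]$, and give class $(t,i)\in[\ell]\times[m]$ the score $2ix_t-i^2+z_t$. Pad the classes and coordinates as before.

Draw $g\in[m]^\ell$, $\xi_t\in(-\frac12,\frac12)$ and $\lambda_t\in(0,1)$, all independently and uniformly. With $\delta=1/(2\ell k^{\ell+1})$, put

$$
x_t=g_t+\xi_t,\qquad z_t=g_t^2-2g_tx_t+\delta\lambda_t .
$$

Among the classes with first entry $t$, the best is $(t,g_t)$, with score $\delta\lambda_t$. So the first entry of the label is the index of the largest $\lambda_t$.

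A rule with weights $a_t$ on $x_t$ and $b_t$ on $z_t$ has the value

$$
B(g)+\sum_t(a_t-2g_tb_t)\xi_t+\delta\sum_tb_t\lambda_t .
$$

Say that it exposes $t$ if $|a_t-2g_tb_t|<|b_t|$. In that case $g_t$ is the integer nearest to $a_t/(2b_t)$, so this is an exposure scheme.

Truncate the rule by deleting $\delta b_t\lambda_t$ for each unexposed $t$. Its value changes by at most $\delta\ell\max_t|a_t-2g_tb_t|$. By Lemma 5.6, all rules agree with their truncations except with probability at most $2\delta\ell S\le1/k$.

Mark all ancestors of every leaf. By Lemma 5.5, every path exposes at most $j-1$ indices, except with probability at most the second term of (8). Fix a key with this property, and fix all the $\xi_t$.

The truncated tree now reads at most $j-1$ of the $\lambda_t$, adaptively, and then names an index. Let it also read the variable it names, and then further variables until it has read exactly $j$ distinct ones. It is correct only if it has read the largest.

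List the values in the order read, followed by the unread values in index order. This list consists of independent uniform variables. Its maximum is among the first $j$ entries with probability $j/\ell$, which proves (8). ∎

Fix $d$ and a target accuracy $\beta>1/\ell$, and take $j=\lceil\beta\ell\rceil-1$. Then (8) gives $S=\Omega((k/D)^j)$. In particular, a tree of polylogarithmic depth and accuracy $\beta$ needs at least $k^{\beta\lfloor d/2\rfloor-1-o(1)}$ leaves.

## 8 Discussion and Conclusions

We have determined the cost of replacing a linear classifier by a hyperplane tree in two settings. Exact representation in fixed dimension takes $k^{\lceil d/2\rceil+o(1)}$ leaves in the worst case. Distribution-free approximation takes $k^{\Theta(\log k)}$ leaves once $d\ge(\log k)^2$. Both lower bounds come from the information carried by the light edges of a path.

The hard distribution has small margins, and this is unavoidable. Suppose that the scores lie in $[0,1]$ on the support of $\mu$, and that the winner always leads by at least $\gamma$. Let $\theta$ descend through the multiples of $\gamma$ in $[0,1]$, and for each value test $s_c(x)\ge\theta$ for every class $c$. The first successful test names the winner, so a chain with $O(k/\gamma)$ leaves is correct on the support.

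Two gaps remain. The bounds of Theorem 1.1 differ by a power of $\log k$. More substantially, we have not determined the approximation exponent for trees of unrestricted depth when $d=o((\log k)^2)$. Our lower bound there is $\Omega(\sqrt d)$, because squaring the constraint in (4) uses quadratically many coordinates. Whether deep trees can approximate with an exponent sublinear in $d$, which Theorem 7.1 rules out for shallow trees, is open.
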